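\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diag}{\operatorname{diag}}
\setlist[enumerate]{label=(\roman*)}

\title{Sharp Diffusion Approximation and Exact Global Risk\\ for Online Principal Component Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a Berry--Esseen theorem for Oja's iteration with constant stepsize $\beta$ that holds from every initial point, saddle points included, with no upper limit on the number of steps. One diffusion predicts the probability of every double convex cone with error $O(\sqrt\beta)$, and this order is attained. The theorem needs six moments and allows discrete samples and non-elliptic noise. We then identify the limit laws of the three phases of the iteration and prove cutoff with an explicit profile. When all moments are finite, we determine the worst-case mean squared error up to a factor $1+o(1)$, simultaneously at all times. The formula shows that the stepsize proposed by Li, Wang, Liu and Zhang gives error of order $(T\log T)^{-1/2}$ from a saddle point after $T$ samples, rather than the predicted $\log T/T$. The optimal small constant stepsize is larger by a factor of $3/2$.
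\end{abstract}

\section{Introduction}

Principal component analysis (PCA) seeks the unit vector $v$ that maximizes $v^\top\E[YY^\top]v$, given independent copies $Y^{(1)},Y^{(2)},\dots$ of a random vector $Y\in\R^d$. Let $\lambda_1>\lambda_2\ge\dots\ge\lambda_d$ be the eigenvalues of $\E[YY^\top]$, and let $\gamma=\lambda_1-\lambda_2$. Oja's iteration \cite{oja} solves the problem online with $O(d)$ memory:
\begin{equation}\label{oja}
v^{(n)}=\Pi\big[(I+\beta Y^{(n)}Y^{(n)\top})v^{(n-1)}\big],\qquad \Pi x=x/|x|.
\end{equation}

Li, Wang, Liu and Zhang \cite{lwlz} proved two weak limit theorems for \eqref{oja} with bounded samples as $\beta\to0$. The iterates follow an ODE, and near a stationary point their rescaled fluctuations follow an Ornstein--Uhlenbeck process. Both theorems concern bounded intervals of the time $t=n\beta$, and neither gives a rate. From them, those authors derived heuristically a three-phase description of global convergence. They also predicted that $T$ steps from a saddle point give the following bound on the angle to the principal component $v^*$:
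\begin{equation}\label{pred}
\E\sin^2\angle(v^{(T)},v^*)\lesssim\frac{\log T}{\gamma T}\sum_{k=2}^d\frac{\lambda_1\lambda_k}{2(\lambda_1-\lambda_k)}
\qquad\text{for }\beta=\frac{\log T}{\gamma T}.
\end{equation}
The first and last phases take time $t$ of order $\log(1/\beta)$, so the limit theorems do not cover them. Over such a time, a saddle point amplifies errors by a power of $1/\beta$.

\paragraph{Our Contributions}
We work in the regime of \cite{lwlz}: the law of $Y$ is fixed and $\beta\to0$.
\begin{enumerate}
\item We replace the two limit theorems by one approximation with error $O(\sqrt\beta)$, uniform in time and in the initial point (Theorem~\ref{main}). There is no logarithmic loss, and the order is sharp (Theorem~\ref{sharp}).
\item We prove limit laws for all three phases, starting near any point of the equator $\{v\perp v^*\}$, and we prove cutoff (Theorem~\ref{phases} and Corollary~\ref{cutoff}).
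\item We find the worst-case risk at every time with its exact constant (Theorem~\ref{risk}). This disproves \eqref{pred} and gives its sharp replacement (Corollary~\ref{step}).
\end{enumerate}

\paragraph{Related Literature}
The closest quantitative results are those of Feng, Li and Liu \cite{fll} and of Liu and Liu \cite{ll}. They approximate online PCA by diffusions with weak error $O(\beta)$ or better, for smooth test functions and bounded $t$. Uniform-in-time approximations of stochastic gradient descent are proved in \cite{fgl,lw} under local or global strong convexity, which excludes saddle points. Recent Gaussian approximations for constant stepsizes \cite{wang,haque} have rate $\sqrt\beta$ up to logarithms and concern fluctuations about a stable point.

For Oja's iteration from a random start, near-optimal error bounds on an event of large probability appear in \cite{jain,near}. Gaussian approximations of the final error appear in \cite{lsw,xu}. Dey \cite{dey} analyzes the transition to positive overlap, including its critical window, from a uniform random start as $d\to\infty$. These works allow growing dimension, which we do not. Our results instead cover worst-case starts, all times, and the rare events that govern the expected error.

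\paragraph{More Literature}
For diffusions with small noise, logarithmic exit times from an unstable equilibrium go back to Kifer \cite{kifer}. The random shift of the exit time is studied in \cite{day,bak}. Bakhtin and Pajor-Gyulai \cite{bp} obtain its tails by extending density estimates over logarithmic times. Our Lemma~\ref{small} plays a similar role for a chain that need not have a density. Cutoff near a stable equilibrium is due to Barrera and Jara \cite{bj}. We borrow the Hoeffding expansion of Oja's matrix product from \cite{lsw}, and the use of exterior squares from the classical theory of random matrix products \cite{bl}. Our basic normal approximation tool is a theorem of Shao and Zhang \cite{sz}.

\paragraph{Organization}
\S\ref{sec:set} fixes the assumptions. \S\ref{sec:diff} states the diffusion approximation, and \S\ref{sec:three} treats the three phases and the risk. \S\ref{sec:rem} concludes. The proofs are in Appendix~\ref{sec:proofs}.

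\section{Settings}\label{sec:set}

The iteration commutes with rotations. We therefore take $\E[YY^\top]=\Lambda=\diag(\lambda_1,\dots,\lambda_d)$ with $d\ge2$, so that $v^*=e_1$. The initial point $v^{(0)}=v$ is any deterministic unit vector. The following is assumed throughout.

\begin{assumption}\label{ass}
The samples are independent copies of $Y$, and:
\begin{enumerate}
\item $\lambda_1>\lambda_2\ge\dots\ge\lambda_d>0$;
\item $\E|Y|^6<\infty$;
\item $\PP(\langle a,Y\rangle\langle b,Y\rangle\ne0)>0$ for all orthonormal eigenvectors $a,b$ of $\Lambda$.
\end{enumerate}
\end{assumption}

For distinct eigenvalues, (iii) says only that $\PP(Y_iY_k\ne0)>0$ for $i\ne k$. The diffusion coefficient in \cite{lwlz} presupposes $\E[Y_i^2Y_k^2]=\lambda_i\lambda_k$ in an arbitrary eigenbasis, which implies (iii). Global convergence needs some condition of this kind: if $Y$ is supported on the coordinate axes, the iteration never leaves $e_2$.

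Write $x=(x_1,x_\perp)\in\R\times\R^{d-1}$ and $z(x)=x_\perp/x_1$, so that $|z(x)|=|\tan\angle(x,e_1)|$. Let $\Gamma=\diag(\lambda_1-\lambda_k)_{k\ge2}$, and let $P$ be the orthogonal projection onto $\ker(\Gamma-\gamma I)$. Put
\[
t=n\beta,\qquad L=\log\frac1\beta,\qquad
S=\int_0^\infty e^{-s\Gamma}\,\E[Y_1^2Y_\perp Y_\perp^\top]\,e^{-s\Gamma}ds,\qquad
\kappa=\max_{u\ne0}\frac{|Pu|}{\sqrt{u^\top Su}}.
\]
The matrix $S$ is positive definite. Otherwise $\E[Y_1^2\langle e^{-s\Gamma}u,Y_\perp\rangle^2]=0$ for some $u\ne0$ and all $s\ge0$. Since $\Pi e^{-s\Gamma}u$ tends to an eigenvector, this contradicts (iii). If $Y$ has independent centered coordinates, then
\[
\tr S=\sum_{k=2}^d\frac{\lambda_1\lambda_k}{2(\lambda_1-\lambda_k)},\qquad \kappa^2=\frac{2\gamma}{\lambda_1\lambda_2}.
\]

We always take $\beta$ sufficiently small. Constants $c,C$ may depend on the law of $Y$, hence on $d$, and on auxiliary parameters that are declared fixed. They never depend on $\beta$, $n$, $v$ or a test set.

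\section{A Uniform Theory of Diffusion Approximation for PCA}\label{sec:diff}

\subsection{Global SDE Approximation}

Let $B$ be a centered Brownian motion in the symmetric matrices such that $B(1)$ has the same covariance as $YY^\top$. Consider the linear It\^o equation
\begin{equation}\label{sde}
dX=\Lambda_\beta X\,dt+\sqrt\beta\,dB(t)\,X,\qquad X(0)=v,\qquad \Lambda_\beta=\beta^{-1}\log(I+\beta\Lambda).
\end{equation}
Then $\Pi X$ is a diffusion on the sphere. In the limit $\beta\to0$ it solves the ODE of \cite{lwlz}.

A convex cone is a Borel convex set that is closed under positive scaling. Eigenvectors are defined up to sign, so we use the class $\mathcal K$ of sets $K\cup(-K)$ with $K$ a convex cone. For random vectors $x,x'$, or their laws, define
\[
\rho(x,x')=\sup_{E\in\mathcal K}|\PP(x\in E)-\PP(x'\in E)|.
\]
The class contains all events $\{\sin^2\angle(x,e_1)\le r\}$ with $r<1$, and all convex constraints on $z(x)$. It is invariant under invertible linear maps. Thus $\rho$ detects discrepancies at every spatial scale, including the scale $\sqrt\beta$ near a stationary point.

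\begin{theorem}\label{main}
For every initial point $v$ the following hold.
\begin{enumerate}
\item For all $n\ge1/\beta$,
\[
\rho\big(v^{(n)},X(n\beta)\big)\le C\sqrt\beta .
\]
\item If $0=n_0<n_1<\dots<n_k$ have gaps at least $1/\beta$ and $E_1,\dots,E_k\in\mathcal K$, then
\[
\big|\PP(v^{(n_i)}\in E_i,\ 1\le i\le k)-\PP(X(n_i\beta)\in E_i,\ 1\le i\le k)\big|\le Ck3^k\sqrt\beta .
\]
\item For all $n\ge0$ and every even $C^2$ function $f$ on the sphere,
\[
|\E f(v^{(n)})-\E f(\Pi X(n\beta))|\le C\|f\|_{C^2}\sqrt\beta .
\]
\end{enumerate}
\end{theorem}

The proof has three steps. Linear maps preserve convexity, so the errors of successive time blocks add up without being amplified by saddle points. Next, a whole block of time $cL$ costs only $O(\sqrt\beta)$. Finally, the initial point is forgotten, up to sign, after a bounded number of such blocks.

\subsection{Optimality of the Rate}

\begin{theorem}\label{sharp}
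Suppose that $Y$ has all moments and $\E(Y_1Y_2)^3\ne0$. For $n=\lfloor L/(2\gamma\beta)\rfloor$ there is an initial point such that
\[
\big|\E\sin^2\angle(v^{(n)},e_1)-\E\sin^2\angle(X(n\beta),e_1)\big|\ge c\sqrt\beta .
\]
\end{theorem}

The left side is at most $\rho(v^{(n)},X(n\beta))$. So the order in Theorem~\ref{main} is sharp, even for bounded samples and one analytic test function. The saddle point amplifies the skewness of the noise, and the weak order one familiar from bounded horizons drops to one half.

\section{Global Three-Phase Analysis of Oja's Iteration}\label{sec:three}

\subsection{Limit Laws of the Three Phases}

\begin{theorem}\label{phases}
Let $\beta\to0$ and let the initial points satisfy $v_1/\sqrt\beta\to a\in\R$ and $v_\perp\to u$. Let $G\sim N(0,S)$ and $\chi\sim N(a,u^\top Su)$ be independent.
\begin{enumerate}
\item \textbf{Phase I (escape).} The finite-dimensional distributions of $\beta^{-1/2}v_1^{(\lfloor t/\beta\rfloor)}$ converge to those of
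\[
U(t)=|e^{-t\Gamma}u|^{-1}\Big(a+\int_0^t\big\langle e^{-s\Gamma}u,(dB(s)e_1)_\perp\big\rangle\Big).
\]
\item \textbf{Phase II (crossing).} If $\gamma n\beta-L/2\to s\in\R$, then $z(v^{(n)})\Rightarrow e^{-s}Pu/\chi$.
\item \textbf{Phase III (settling).} If $\gamma n\beta-L\to s\in\R$, then $\beta^{-1/2}z(v^{(n)})\Rightarrow G+e^{-s}Pu/\chi$.
\end{enumerate}
If instead $|v_1|/\sqrt\beta\to\infty$, the limits in (ii) and (iii) are $0$ and $G$.
\end{theorem}

Part (i) is a standard fluctuation limit. When the coordinates of $Y$ are independent and centered, $U$ solves the equation proposed in the appendix of \cite{lwlz} for a general start on the equator. Parts (ii) and (iii) concern diverging times. They show that the noise $\chi$ collected in Phase I is still visible in Phase III, as a term with Cauchy-type tails.

\subsection{Crossing Time and Cutoff}

Let $\pi_\beta$ be any invariant law of \eqref{oja}. One exists because the chain is Feller on a compact space.

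\begin{corollary}\label{cutoff}
If $\gamma n\beta-L\to s\in\R$, then
\[
\sup_v\rho(v^{(n)},\pi_\beta)\longrightarrow\Psi(s):=\sup_{a\in\R,\,|u|=1}\rho\big((1,G+e^{-s}Pu/\chi),\,(1,G)\big).
\]
Moreover $\Psi(-\infty)=1$ and $\Psi(+\infty)=0$.
\end{corollary}

Thus the chain has cutoff at $L/(\gamma\beta)$ steps, with a window of order $1/\beta$. This confirms the total crossing time predicted in \cite{lwlz}, in the sense of worst-case convergence in law.

\subsection{Finite-Sample Rate}

Convergence in mean takes longer. Let $\zeta$ be standard normal, and define
\[
\mathcal R(v,n)=\E\sin^2\angle(v^{(n)},e_1),\qquad \eta=\frac{e^{-\gamma n\beta}}{\sqrt\beta},\qquad
\mathcal F(x)=\E\frac{x^2}{x^2+\zeta^2}.
\]
The function $\mathcal F$ increases from $0$ to $1$ on $[0,\infty)$, and $\mathcal F(x)\sim\sqrt{\pi/2}\,x$ as $x\downarrow0$.

\begin{theorem}\label{risk}
Suppose that $Y$ has all moments. As $\beta\to0$, uniformly over all $n\ge0$,
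\begin{equation}\label{worst}
\sup_v\mathcal R(v,n)=(1+o(1))\big[\beta\tr S+\mathcal F(\kappa\eta)\big].
\end{equation}
If also $\eta\to0$, then uniformly in $v$, with $\sigma_v^2=v_\perp^\top Sv_\perp$,
\begin{equation}\label{point}
\mathcal R(v,n)=\beta\tr S+\eta\sqrt{\frac\pi2}\,\frac{|Pv_\perp|}{\sigma_v}\exp\Big(-\frac{v_1^2}{2\beta\sigma_v^2}\Big)+o(\beta+\eta).
\end{equation}
The middle term is read as zero when $v_\perp=0$.
\end{theorem}

The middle term comes from the rare trajectories that are still far from $\pm e_1$. From the worst start it falls to order $\beta$ only after $\frac32L/(\gamma\beta)$ steps.

\begin{corollary}\label{step}
Suppose that $Y$ has all moments, and let $T\to\infty$.
\begin{enumerate}
\item If $Y$ has independent centered coordinates and $\beta=\log T/(\gamma T)$, then
\[
\mathcal R(e_2,T)\sim\gamma\sqrt{\frac{\pi}{\lambda_1\lambda_2\,T\log T}} .
\]
In particular, \eqref{pred} fails even for bounded samples.
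\item For every sequence of stepsizes $\beta=\beta_T\to0$,
\[
\sup_v\mathcal R(v,T)\ge\Big(\frac32+o(1)\Big)\tr S\;\frac{\log T}{\gamma T},
\]
and equality holds for $\beta=3\log T/(2\gamma T)$.
\end{enumerate}
\end{corollary}

\section{Concluding Remarks}\label{sec:rem}

\noindent\textbf{Crossing Time Comparison.}
From the worst start, leaving the equator, reaching equilibrium in law, and reaching the equilibrium risk take times in the ratio $1:2:3$. The unit is $L/(2\gamma\beta)$ steps. Weak convergence cannot detect the third time, because it is determined by events of probability of order $\beta$.

\medskip\noindent\textbf{Scope.}
We have not tracked the dependence of the constants on $d$. Theorem~\ref{sharp} concerns the diffusion \eqref{sde}, and Corollary~\ref{step} concerns the last iterate with a constant stepsize. Neither is a lower bound for other approximations or other estimators.

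\appendix
\section{Proofs}\label{sec:proofs}

We write $\|\cdot\|_p$ for the $L^p$ norm, and set
\[
m=\lceil1/\beta\rceil,\qquad \ell=\lfloor L/(10\lambda_1\beta)\rfloor .
\]
The letter $\tau$ denotes an arbitrary fixed positive constant. Let $d_c(x,x')$ be the supremum of $|\PP(x\in K)-\PP(x'\in K)|$ over Borel convex sets $K$. Affine maps do not increase $d_c$, and inclusion--exclusion gives $\rho\le3d_c$. We use three known facts.

\begin{itemize}
\item[(F1)] \cite[Theorem 2.1]{sz}. Let $\xi_1,\dots,\xi_n$ be independent. Let $w_j\in\R^d$ be a centered function of $\xi_j$, and suppose that $W=\sum w_j$ has covariance $I$. Let $R$ and $R^{(j)}$ be $\R^d$-valued functions of $\xi_1,\dots,\xi_n$, where $R^{(j)}$ does not involve $\xi_j$. Then
\[
d_c(W+R,N(0,I))\le259\sqrt d\sum_j\E|w_j|^3+2\E|W||R|+2\sum_j\E|w_j||R-R^{(j)}|.
\]
\item[(F2)] \cite{rao}. Weak convergence to an absolutely continuous law implies convergence in $d_c$.
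\item[(F3)] By Pinsker's inequality, the total variation distance between $N(\mu,V)$ and $N(\mu',V')$ is at most $C|V^{-1/2}(\mu-\mu')|+C\|V^{-1/2}V'V^{-1/2}-I\|$.
\end{itemize}

\subsection{Analysis of the Matrix Product}

We treat two models together. In the \emph{Oja model}, $\tilde A_j=I+\beta Y^{(j)}Y^{(j)\top}$. In the \emph{diffusion model}, $\tilde A_j$ is the flow matrix of \eqref{sde} over $[(j-1)\beta,j\beta]$. In each model the $\tilde A_j$ are i.i.d., invertible, and have mean $I+\beta\Lambda$. Take independent uniform signs $\varepsilon_j$ and set
\[
A_j=\frac{1+\beta\varepsilon_j}{1+\beta\lambda_1}\tilde A_j=D+\beta\xi_j,\qquad
D=\frac{I+\beta\Lambda}{1+\beta\lambda_1},\qquad N_n=A_n\cdots A_1 .
\]
Positive scalars do not affect directions, so $\Pi N_nv$ equals $v^{(n)}$ or $\Pi X(n\beta)$. The signs serve only to supply radial noise. The diagonal entries of $D$ satisfy
\[
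1=D_1>D_2\ge\dots\ge D_d\ge e^{-\lambda_1\beta},\qquad D_k=e^{-(\lambda_1-\lambda_k)\beta+O(\beta^2)}.
\]

Let $\Xi=YY^\top-\Lambda+\varepsilon I$, where $\varepsilon$ is an independent sign. Below, $p\in[2,3]$, or $p\ge2$ is any fixed number if $Y$ has all moments. In the Oja model, $\xi_j=\Xi_j+O_{L^p}(\beta)$. The diffusion flow $\Phi$ satisfies $\Phi(s)=I+O_{L^p}(\beta)$ for $s\le\beta$, and
\[
\Phi(\beta)=I+\beta\Lambda+\sqrt\beta\int_0^\beta e^{(\beta-s)\Lambda_\beta}\,dB(s)\,\Phi(s).
\]
So in that model $\xi_1=\beta^{-1/2}B(\beta)+\varepsilon_1I+O_{L^p}(\beta)$. Hence in both models
\begin{equation}\label{match}
\E\xi_j=0,\qquad\|\xi_j\|_p\le C,\qquad\E[\xi_j\otimes\xi_j]=\E[\Xi\otimes\Xi]+O(\beta).
\end{equation}

Expand the product by degree in the $\xi_j$:
\begin{equation}\label{hoeff}
N_nv=D^nv+\sqrt\beta\,(W+R),\qquad W=\sum_jw_j,\qquad R=\sum_{i<j}q_{ij}+R_3 .
\end{equation}
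Here
\[
w_j=\sqrt\beta\,D^{n-j}\xi_jD^{j-1}v,\qquad q_{ij}=\beta^{3/2}D^{n-j}\xi_jD^{j-i-1}\xi_iD^{i-1}v,
\]
and $R_3$ collects the terms of degree at least three. Let $R^{(j)}$ be $R$ with $\xi_j$ set to zero.

\begin{lemma}\label{mom}
Let $|v|=1$ and $t\le\tau L$.
\begin{enumerate}
\item Even if each factor $A_j$ is taken from either model,
\[
\|N_n-D^n\|_p\le C\sqrt{\beta t},\quad \|W\|_2\le C\sqrt t,\quad \|R\|_2\le C\sqrt\beta\,t,
\]
\[
\|R_3\|_2\le C\beta t^{3/2},\qquad\|R-R^{(j)}\|_2\le C\beta\sqrt t .
\]
\item In the Oja model let $x=N_nv$, $x^*=N_ne_1$ and $\omega=x_1^*x_\perp-x_1x_\perp^*$. Then
\[
\|x^*\wedge x\|_2\le Ce^{-\gamma t},\qquad
\|e^{\gamma t}\omega-e^{-t(\Gamma-\gamma I)}v_\perp\|_p\le C\sqrt{\beta t}.
\]
Moreover, when $x_1^*x_1\neq0$,
\begin{equation}\label{split}
z(x)=z(x^*)+\frac{\omega}{x_1^*x_1}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The sum $N_n-D^n=\beta\sum_jD^{n-j}\xi_jN_{j-1}$ consists of martingale differences. Burkholder's inequality gives $\|N_n-D^n\|_p^2\le C\beta^2\sum_j\|N_{j-1}\|_p^2$, and Gronwall's inequality gives the first bound. The monomials in the expansion of $N_nv$ are orthogonal in $L^2$. One of degree $k$ has squared norm at most $(C\beta^2)^k$. There are $\binom nk$ of them, of which $\binom{n-1}{k-1}$ contain $\xi_j$. Summing, with $n\beta^2=\beta t\le1$, gives the other bounds.

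(ii) Since $YY^\top$ has rank one, $I+\beta YY^\top$ acts on $\wedge^2\R^d$ by
\[
a\wedge b\mapsto a\wedge b+\beta(YY^\top a\wedge b+a\wedge YY^\top b).
\]
Thus $\wedge^2A_j$ is within $O_{L^p}(\beta)$ of its mean. The mean is diagonal in the basis $e_i\wedge e_k$, with entries $e^{(\lambda_i+\lambda_k-2\lambda_1)\beta+O(\beta^2)}$. The largest entry is $e^{-\gamma\beta+O(\beta^2)}$. Divide by it and repeat the martingale argument of (i). This gives both bounds, because $x^*\wedge x=(\wedge^2N_n)(e_1\wedge v)$ and $\omega$ lists its coordinates along the $e_1\wedge e_k$. Identity \eqref{split} is immediate.
\end{proof}

Define the following matrix, which does not depend on the model:
\[
V_n(v)=\beta\sum_{j=1}^n\Cov(D^{n-j}\Xi D^{j-1}v).
\]

\begin{lemma}\label{gauss}
Let $|v|=1$ and $1\le t\le\tau L$. In both models:
\begin{enumerate}
\item $d_c(W,N(0,V_n(v)))\le C\sqrt\beta$;
\item if $n\le2m$, then $V_n(v)\succeq cI$ and $d_c(N_nv,N(D^nv,\beta V_n(v)))\le C\sqrt\beta$;
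\item $V_n(v)_{11}\ge c$ and $d_c(e_1^\top N_nv,N(v_1,\beta V_n(v)_{11}))\le CL\sqrt\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{nondeg}
\int_0^1\E(a^\top e^{-s\Lambda}\Xi e^{s\Lambda}b)^2ds\ge c|a|^2|b|^2 .
\end{equation}
If not, compactness gives unit vectors $a,b$ for which the integral vanishes. The integrand is analytic, so it vanishes for all real $s$. As $s\to\infty$, the vectors $\Pi e^{-s\Lambda}a$ and $\Pi e^{s\Lambda}b$ tend to unit eigenvectors $a',b'$. Therefore
\[
0=\E(a'^\top\Xi b')^2=\operatorname{Var}(\langle a',Y\rangle\langle b',Y\rangle)+\langle a',b'\rangle^2 .
\]
So $a'\perp b'$, and $\langle a',Y\rangle\langle b',Y\rangle$ equals its mean $0$ almost surely. This contradicts Assumption~\ref{ass}(iii).

Split $\{1,\dots,n\}$ into blocks of lengths between $m$ and $2m$. On each block, $|D^{n-j}a|$ and $|D^{j-1}v|$ vary by bounded factors. Applying \eqref{nondeg} and a Riemann sum approximation on each block gives, up to constant factors,
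\begin{equation}\label{var}
a^\top V_n(v)a\asymp\beta\sum_j|D^{n-j}a|^2|D^{j-1}v|^2=\sum_ia_i^2s_i^2 .
\end{equation}
Here $s_i^2=\beta\sum_jb_{ij}^2$ and $b_{ij}=D_i^{n-j}|D^{j-1}v|$. This proves both variance lower bounds. Let $\tilde V=\Cov W$. By \eqref{match} and \eqref{var},
\[
(1-C\beta)V_n(v)\preceq\tilde V\preceq(1+C\beta)V_n(v).
\]
By (F3), we may replace $V_n(v)$ by $\tilde V$ at cost $C\beta$.

The ratio $b_{i,j+1}/b_{ij}$ lies in $[e^{-\lambda_1\beta},e^{\lambda_1\beta}]$, and $n\ge m$. Hence $b_{ij}\le Cs_i$, and
\[
\sum_j\E|\tilde V^{-1/2}w_j|^3\le C\sum_{i,j}(\sqrt\beta\,b_{ij}/s_i)^3\le C\sqrt\beta .
\]
Now (F1) with no remainder gives (i). With the remainder $\tilde V^{-1/2}R$, Lemma~\ref{mom} and Cauchy--Schwarz bound the last two terms of (F1) by
\[
C\|\tilde V^{-1/2}\|(\sqrt\beta\,t+\sqrt n\,\beta\sqrt t)\le C\|\tilde V^{-1/2}\|\sqrt\beta\,t .
\]
This gives (ii). The same argument for the first coordinate alone gives (iii).
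\end{proof}

\subsection{Proof of Theorem \ref{main}}

Let $\Delta_n$ be the supremum over $v\ne0$ of the distance $d_c$ between the laws of $N_nv$ in the two models.

\begin{lemma}\label{block}
If $1\le t\le\tau L$, then $\Delta_n\le C\sqrt\beta$.
\end{lemma}

\begin{proof}
\emph{Step 1: subadditivity.} We have $\Delta_{n+n'}\le\Delta_n+\Delta_{n'}$. To see this, first change the model of the last $n'$ factors, conditionally on the first $n$. Then change the first $n$ factors, conditionally on the last $n'$, using that linear preimages of convex sets are convex.

Every $n$ in the lemma is a sum of at most $C$ integers in $[m,\ell]$. Lemma~\ref{gauss}(ii) handles lengths up to $2m$. So it suffices to show $\Delta_{n+m}\le C\sqrt\beta$ for $m\le n\le\ell$.

\emph{Step 2: smoothing by the last $m$ factors.} Scale $v$ so that $\bar y=D^nv$ has norm one. Then $1\le|v|\le\beta^{-1/10}$. Put $\Theta=t|v|$, so that
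\begin{equation}\label{theta}
\beta\Theta^4\le CL^4\beta^{3/5}\le C\sqrt\beta .
\end{equation}
Fix a convex set $K$. With $Z\sim N(0,I)$, define
\[
H(u,y)=\PP\big(D^m\bar y+\sqrt\beta\,(D^mu+V_m(y)^{1/2}Z)\in K\big).
\]
Apply Lemma~\ref{gauss}(ii) conditionally on $N_nv$, using homogeneity. With $u=W+R$, it gives
\[
\PP(N_{n+m}v\in K)=\E H(u,\bar y+\sqrt\beta\,u)+O(\sqrt\beta).
\]

For $|y-\bar y|\le1/2$, the matrix $V_m(y)$ is quadratic in $y$ with bounded coefficients, and it is uniformly positive definite. Differentiating the Gaussian density shows that each derivative of $H$ is bounded there, uniformly in $u$, $K$ and $\beta$. At $y=\bar y$, the function $H$ and each of its partial derivatives have the form
\[
u\mapsto\int 1_{K'}(x+D^mu)\,k(x)\,dx,\qquad K'\text{ convex},\quad\int|k|\le C .
\]
By Lemma~\ref{gauss}(i), the expectation of any such function at $W$ differs by $O(\sqrt\beta)$ between the models. This applies to $f=H(\cdot,\bar y)$, to $g=\nabla_yH(\cdot,\bar y)$, and to their derivatives.

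\emph{Step 3: expansion.} We have
\[
H(u,\bar y+\sqrt\beta\,u)=f(u)+\sqrt\beta\,g(u)\cdot u+O(\beta|u|^2).
\]
This is Taylor's formula if $\sqrt\beta|u|\le1/2$, and it follows from boundedness otherwise. Also
\[
f(u)=f(W)+\nabla f(W)\cdot R+O(|R|^2),\qquad g(u)\cdot u=g(W)\cdot W+O(|R|(1+|W|)).
\]
Lemma~\ref{mom}(i), scaled by $|v|$, now yields
\[
\E H(u,\bar y+\sqrt\beta\,u)=\E f(W)+\sqrt\beta\sum_j\E[g(W)\cdot w_j]+\sum_{i<j}\E[\nabla f(W)\cdot q_{ij}]+O(\beta\Theta^2).
\]
Bounding the two sums directly would lose a power of $\Theta$. We show instead that they nearly agree in the two models.

\emph{Step 4: cancellation.} Expanding $g$ about $W-w_j$ gives
\[
\E[g(W)\cdot w_j]=\langle\E\nabla g(W),\Cov w_j\rangle+O(\beta^{3/2}|v|^3).
\]
For a pair $i<j$, put $W'=W-w_i-w_j$. The term $q_{ij}$ is centered in each of $\xi_i$ and $\xi_j$ separately. So in $\E[\nabla f(W)\cdot q_{ij}]$ we may replace $\nabla f(W)$ by
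\begin{multline*}
\nabla f(W'+w_i+w_j)-\nabla f(W'+w_i)-\nabla f(W'+w_j)+\nabla f(W')\\
=\nabla^3f(W')[w_i,w_j]+O\big(|w_i||w_j|(|w_i|+|w_j|)\big).
\end{multline*}
After multiplication by $q_{ij}$, the error has degree at most three in each of the independent variables $\xi_i,\xi_j$. Also $W'$ is independent of $(\xi_i,\xi_j)$, and $\E\nabla^3f(W')=\E\nabla^3f(W)+O(\sqrt\beta|v|)$. Hence
\[
\E[\nabla f(W)\cdot q_{ij}]=\langle\E\nabla^3f(W),\E[w_i\otimes w_j\otimes q_{ij}]\rangle+O(\beta^3|v|^4).
\]
Set $\mathsf T=\sum_{i<j}\E[w_i\otimes w_j\otimes q_{ij}]$. Summing and using \eqref{theta}, we obtain
\[
\PP(N_{n+m}v\in K)=\E f(W)+\langle\E\nabla g(W),\sqrt\beta\Cov W\rangle+\langle\E\nabla^3f(W),\mathsf T\rangle+O(\sqrt\beta).
\]
The tensors $\sqrt\beta\Cov W$ and $\mathsf T$ are $O(\sqrt\beta\,\Theta^3)$. They involve only second moments of the $\xi_j$, so by \eqref{match} they differ by $O(\beta^{3/2}\Theta^3)$ between the models. The three expectations at $W$ differ by $O(\sqrt\beta)$, by Step 2. By \eqref{theta}, the total difference is $O(\sqrt\beta)$.
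\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i) We first show that the Oja model forgets its start. Let $n_*=\lceil3L/(\gamma\beta)\rceil$, $x=N_{n_*}v$ and $x^*=N_{n_*}e_1$. Write $x_1=\langle a,N_mv\rangle$, where $a=(A_{n_*}\cdots A_{m+1})^\top e_1$ is independent of $N_m$. By Lemma~\ref{mom}, outside an event of probability at most $C\beta L$,
\[
|a|\ge\tfrac12,\qquad|x^*|\ge\tfrac12,\qquad|x^*\wedge x|\le\beta^2 .
\]
Lemma~\ref{gauss}(ii), applied conditionally on $a$, gives $\PP(|x_1|\le\beta)\le C\sqrt\beta$. So with probability at least $1-C\sqrt\beta$ we have $\sin\angle(x,x^*)\le2\beta$. On that event $\Pi x$ is within $C\beta$ of one of $\pm\Pi x^*$.

Run $m$ more steps, and let $\bar n=n_*+m$. By (F3), the Gaussian laws in Lemma~\ref{gauss}(ii) for two unit vectors at distance $C\beta$ are within $C\sqrt\beta$ in total variation. Sets in $\mathcal K$ are symmetric, so
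\begin{equation}\label{forget}
\sup_{v\ne0}\rho(N_{\bar n}v,\nu_\beta)\le C\sqrt\beta ,
\end{equation}
where $\nu_\beta$ is the law of $N_{\bar n}e_1$ in the Oja model.

Lemma~\ref{block} proves (i) for $n\le\bar n$. It also extends \eqref{forget} to the diffusion model, with the same $\nu_\beta$. For $n>\bar n$, condition on the state at step $n-\bar n$. Both laws are then within $C\sqrt\beta$ of $\nu_\beta$, which proves (i).

(ii) Change the model on one block $(n_{i-1},n_i]$ at a time, conditionally on all other factors. As a function of the state at step $n_i$, the indicator of the event is even. It is also a signed sum of at most $3^k$ indicators of convex cones. The even part of $1_K$ is $\frac12(1_{K\cup-K}+1_{K\cap-K})$, and both sets lie in $\mathcal K$. By (i), each change costs at most $C3^k\sqrt\beta$.

(iii) For $n<m$, Lemma~\ref{mom} puts both processes within $C\sqrt\beta$ of $\Pi D^nv$ in $L^1$. For $n\ge m$, use a fixed even partition of unity. This reduces the claim to a function supported in a ball $O$ of a chart $(x_k/x_i)_{k\ne i}$. Adding and subtracting a convex quadratic writes it on $O$ as a difference of two convex functions with values in $[0,M]$, where $M\le C\|f\|_{C^2}$. Each such function $h$ satisfies
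\[
h1_O=\int_0^M(1_O-1_{O\cap\{h\le s\}})\,ds .
\]
Convex subsets of the chart correspond to sets in $\mathcal K$, so (i) applies.
\end{proof}

\subsection{Proof of Theorem \ref{sharp}}

\begin{proof}
We use Lindeberg's replacement method. Fix $a\in\R$ and take $v=a\sqrt\beta\,e_1+e_2$; its normalization is irrelevant. Note that $D_2^n\sim\sqrt\beta$.

Consider any product with factors from either model, and put $x=N_nv$. Lemma~\ref{mom} gives $\|N_jv-D_2^je_2\|_p\le C\sqrt{\beta L}$ for $j\le n$. Apply Burkholder's inequality to the last $d-1$ coordinates of $\beta\sum_jD^{n-j}\xi_jN_{j-1}v$. This gives
\[
\|(x-D_2^ne_2)_\perp\|_p^2\le C\beta^2\sum_jD_2^{2(n-j)}(D_2^{2j}+\beta L)\le C\beta^2L^2 .
\]
For the first coordinate, use \eqref{hoeff} and Lyapunov's central limit theorem. Uniformly over the choice of models, we get
\[
x/\sqrt\beta\Rightarrow(a+\sigma\zeta)e_1+e_2,\qquad\sigma^2=\E(Y_1Y_2)^2/(2\gamma).
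\]
Choose a smooth $F$ with $F(y)=|y_\perp|^2/|y|^2$ for $|y|\ge1/2$. It is bounded, as is each of its derivatives. By the $L^p$ bound above, $\E\sin^2\angle(x,e_1)=\E F(x/\sqrt\beta)+O(\beta)$.

Now change the model one factor at a time. At factor $j$, write
\[
x/\sqrt\beta=U_j+\sqrt\beta\,M_j\xi_j,\qquad M_j\xi=A_n\cdots A_{j+1}\,\xi\,N_{j-1}v .
\]
The pair $(U_j,M_j)$ is independent of $\xi_j$, and $U_j$ has the same limit as $x/\sqrt\beta$, uniformly in $j$. By Lemma~\ref{mom} and $D_2^{n-1}=O(\sqrt\beta)$, the linear map $M_j$ is within $O_{L^p}(\sqrt{\beta L})$ of $\xi\mapsto D_2^{j-1}\xi_{12}e_1$.

Expand $F$ about $U_j$ to third order. The terms of order zero and one have equal expectations in the two models. Those of order two differ by $O(\beta^2)$, by \eqref{match}, and the remainders are $O(\beta^2)$. Put $\mu_3=\E(Y_1Y_2)^3$. The third moment of $(\xi_j)_{12}$ is $\mu_3+O(\beta)$ in the Oja model and $O(\beta)$ in the diffusion model. So the $j$th change contributes
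\[
\tfrac16\beta^{3/2}\mu_3D_2^{3(j-1)}\,\E\partial_1^3F(U_j)+O(\beta^2\sqrt L).
\]
Since $\beta\sum_jD_2^{3(j-1)}\to1/(3\gamma)$, the total difference is
\[
\sqrt\beta\,\frac{\mu_3}{18\gamma}\,h'''(a)+o(\sqrt\beta),\qquad h(a)=\E\frac1{1+(a+\sigma\zeta)^2}.
\]
The function $h$ is bounded and nonconstant, so it is not a polynomial. Choose $a$ with $h'''(a)\ne0$.
\end{proof}

\subsection{Proofs of Theorem \ref{phases} and Corollary \ref{cutoff}}

From now on we use only the Oja model, with $x,x^*,\omega$ as in Lemma~\ref{mom}.

\begin{proof}[Proof of Theorem \ref{phases}]
Let $D_\perp=\diag(D_2,\dots,D_d)$, and set
\[
G_n=\sqrt\beta\sum_jD_\perp^{n-j}Y_1^{(j)}Y_\perp^{(j)},\qquad G_n'=\sqrt\beta\sum_jD_\perp^{j-1}Y_1^{(j)}Y_\perp^{(j)} .
\]
Both are centered and have bounded covariance. By \eqref{hoeff} and Lemma~\ref{mom}, uniformly in unit $v$ and $t\le\tau L$,
\begin{equation}\label{lin}
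\begin{aligned}
x_1&=v_1\big(1+O_{L^2}(\sqrt{\beta L})\big)+\sqrt\beta\,\langle G_n',v_\perp\rangle+O_{L^2}(\beta L),\\
x^*_\perp&=\sqrt\beta\,G_n+O_{L^2}(\beta L),\qquad x_1^*=1+O_{L^2}(\sqrt{\beta L}).
\end{aligned}
\end{equation}
For fixed $t$ we have $|x|\to|e^{-t\Gamma}u|$ in probability. Part (i) follows from Lyapunov's theorem, applied to the independent increments of $G_n'$.

Now let $t\to\infty$. Deleting the first half of the summands of $G_n$ and the second half of those of $G_n'$ costs $o(1)$ in $L^2$. The remaining sums are independent. So $(G_n,G_n')$ converges in law to a pair of independent $N(0,S)$ vectors, and $\E|G_n|^2\to\tr S$. Also $e^{-t(\Gamma-\gamma I)}\to P$. Lemma~\ref{mom}(ii) therefore gives
\[
z(x)=\sqrt\beta\,(G_n+o_\PP(1))+\eta\,\frac{Pv_\perp+o_\PP(1)}{x_1/\sqrt\beta}.
\]
By \eqref{lin}, $(G_n,x_1/\sqrt\beta)\Rightarrow(G,\chi)$, and $\chi\ne0$ almost surely. In (ii) we have $\eta\to e^{-s}$, and in (iii) we have $\eta/\sqrt\beta\to e^{-s}$. Both limits follow. If $|v_1|/\sqrt\beta\to\infty$, then $|x_1|/\sqrt\beta\to\infty$ in probability, which gives the last assertion.
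\end{proof}

\begin{proof}[Proof of Corollary \ref{cutoff}]
By \eqref{forget} and invariance, $\rho(\pi_\beta,\nu_\beta)\le C\sqrt\beta$. By \eqref{lin}, $\beta^{-1/2}z\Rightarrow G$ under $\nu_\beta$.

Every sequence of initial points has a subsequence covered by Theorem~\ref{phases}. The limits in Phase III have densities, so (F2) applies. The distance $\rho$ is unchanged by random nonzero scalar factors and by the map $(x_1,x_\perp)\mapsto(x_1,x_\perp/\sqrt\beta)$. Along the subsequence, $\rho(v^{(n)},\pi_\beta)$ therefore tends either to $0$ or to the term indexed by $(a,u)$ in $\Psi(s)$. Every pair $(a,u)$ arises from some family of initial points. This proves the convergence.

By (F3), $\Psi(s)\le\sup_{a,u}\E\min(1,Ce^{-s}/|\chi|)$. This tends to $0$ as $s\to\infty$, since the densities of $\chi$ are uniformly bounded. For $s\to-\infty$, take $a=0$ and $u=Pu$, and test with the set $\{|z|\le e^{-s/2}\}$. This gives $\Psi(s)\to1$.
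\end{proof}

\subsection{Proofs of Theorem \ref{risk} and Corollary \ref{step}}

In this subsection $Y$ has all moments. A quantity is \emph{negligible} if it is $O(\beta^q)$ for every fixed $q$. By Lemma~\ref{mom}, for fixed $\epsilon>0$ and $t\le\tau L$,
\begin{equation}\label{whp}
\PP(\|N_n-D^n\|>\beta^{1/2-\epsilon})\ \text{is negligible}.
\end{equation}
The risk involves probabilities far below the error of Lemma~\ref{gauss}, so we need a local limit theorem. Let
\[
J_n(v,\delta)=\frac{\PP(|e_1^\top N_nv|\le\delta)}{2\delta},
\]
and let $\varphi_n(v)$ be the density of $N(v_1,\beta V_n(v)_{11})$ at zero. By Lemma~\ref{gauss}(iii), $\varphi_n(v)\le C/\sqrt\beta$ in the range considered below.

\begin{lemma}\label{small}
For $|v|=1$, $1\le t\le\tau L$ and $\delta\ge\beta^{3/4}e^{-\gamma t}$,
\[
\sqrt\beta\,|J_n(v,\delta)-\varphi_n(v)|\le C\big(\beta^{1/20}+\min(1,\delta/\sqrt\beta)\big).
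\]
In particular, $J_n(v,\delta)\le C/\sqrt\beta$.
\end{lemma}

\begin{proof}
The Gaussian density is bounded by $C/\sqrt\beta$ and has Lipschitz constant at most $C/\beta$. So Lemma~\ref{gauss}(iii) gives
\begin{equation}\label{base}
\sqrt\beta\,|J_n(v,\delta)-\varphi_n(v)|\le C\big(L\beta/\delta+\min(1,\delta/\sqrt\beta)\big).
\end{equation}
This proves the lemma for $\delta\ge\beta^{0.9}$.

To reach smaller scales, put $\theta=D_2^\ell\ge\beta^{0.1}$ and
\[
\Omega_n(v,\delta)=\sqrt\beta\,|J_n(v,\delta)-J_n(v,2\delta)|.
\]
We claim that for each fixed integer $k\ge0$ and each fixed $\epsilon\in(0,0.1)$,
\begin{equation}\label{claim}
\Omega_n(v,\delta)\le C\beta^{0.1-\epsilon}\quad\text{if }|v|=1,\ \ m+k\ell\le n\le\tau L/\beta,\ \ (2\theta)^k\beta^{0.9}\le\delta\le\beta^{0.6}.
\end{equation}
In this range $1/\delta$ is at most a fixed power of $1/\beta$. So by \eqref{whp}, $\Omega_n(v,\delta)$ is negligible whenever $|v_1|>2\beta^{1/2-\epsilon}$.

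We prove \eqref{claim} by induction on $k$. Estimate \eqref{base} covers $\delta\ge\beta^{0.9}$, and hence covers $k=0$. Let $k\ge1$, $\delta<\beta^{0.9}$ and $|v_1|\le2\beta^{1/2-\epsilon}$. Put $y=N_\ell v$. Independence and homogeneity give
\begin{equation}\label{rec}
\Omega_n(v,\delta)\le\E\big[|y|^{-1}\Omega_{n-\ell}(\Pi y,\delta/|y|)\big].
\end{equation}
The integrand is at most $1/\delta$, so we may discard events of negligible probability.

Let $r=|D_\perp^\ell v_\perp|$, which lies in $[\beta^{0.1}/2,\theta]$. By \eqref{whp} we may assume $r/2\le|y|\le2r$. Then
\[
(2\theta)^{k-1}\beta^{0.9}\le\delta/|y|\le4\beta^{0.8}\le\beta^{0.6},
\]
so the induction hypothesis applies in \eqref{rec}. Moreover, the integrand is negligible unless $|y_1|\le4r\beta^{1/2-\epsilon}$. By Lemma~\ref{gauss}(iii), this event has probability at most
\[
C(r\beta^{-\epsilon}+L\sqrt\beta)\le Cr\beta^{-\epsilon}.
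\]
The factor $r$ cancels $|y|^{-1}$, and we get $\Omega_n(v,\delta)\le C\beta^{0.1-2\epsilon}$. Since $\epsilon$ is arbitrary, the induction is complete.

Finally, take the largest $k$ with $m+k\ell\le n$. It is bounded by a constant, and $\theta^{k+1}\le D_2^{n-m}\le Ce^{-\gamma t}$. Hence
\[
(2\theta)^k\beta^{0.9}\le C\beta^{0.8}e^{-\gamma t}\le\beta^{3/4}e^{-\gamma t}.
\]
Any remaining $\delta$ reaches $[\beta^{0.9},2\beta^{0.9}]$ after $O(L)$ doublings. Sum \eqref{claim} with $\epsilon=0.01$ over these doublings, and apply \eqref{base} at the last scale.
\end{proof}

\begin{proof}[Proof of Theorem \ref{risk}]
We first prove \eqref{point} for $t\le2L/\gamma$. Since $\eta\to0$, we have $t\to\infty$. All estimates are uniform in $v$.

Let $\psi(z)=|z|^2/(1+|z|^2)$ and $y=\omega/(x_1^*x_1)$. By \eqref{split}, $\sin^2\angle(x,e_1)=\psi(z(x^*)+y)$ when $x_1^*\ne0$. If $x_1=0$, we read $|y|=\infty$ and $\psi=1$. By Lemma~\ref{mom}, outside an event of negligible probability,
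\begin{equation}\label{good}
|x^*-e_1|\le\beta^{1/4},\qquad|\omega/x_1^*|=e^{-\gamma t}(|Pv_\perp|+o(1)),
\end{equation}
where the $o(1)$ has a deterministic bound. The function $\psi$ vanishes at zero and has bounded first and second derivatives. Therefore
\begin{equation}\label{cross}
|\psi(z+y)-\psi(z)-\psi(y)|\le C|z|\min(1,|y|).
\end{equation}
We estimate the three resulting terms.

\emph{The stationary term.} By \eqref{lin} and \eqref{good}, $\E\psi(z(x^*))=\beta\tr S+o(\beta)$. The exceptional event is handled by Cauchy--Schwarz and Lemma~\ref{mom}.

\emph{The cross term.} Lemma~\ref{small} gives
\[
\E\min(1,2e^{-\gamma t}/|x_1|)=\int_0^1\PP(|x_1|<2e^{-\gamma t}/s)\,ds\le\int_0^1\min(1,C\eta/s)\,ds\le C\eta L .
\]
So the error in \eqref{cross} contributes $O(\beta^{1/4}\eta L)=o(\eta)$.

\emph{The escape term.} Let $\alpha=be^{-\gamma t}$ with $\beta^{1/4}\le b\le2$. Fubini's theorem gives
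\[
\E\frac{\alpha^2}{\alpha^2+x_1^2}=\alpha\int_0^\infty J_n(v,\alpha s)\frac{4s^2}{(1+s^2)^2}\,ds,
\qquad\int_0^\infty\frac{4s^2}{(1+s^2)^2}\,ds=\pi .
\]
For $s\ge\sqrt\beta$, Lemma~\ref{small} gives
\[
|J_n(v,\alpha s)-\varphi_n(v)|\le C\beta^{-1/2}\big(\beta^{1/20}+\min(1,2\eta s)\big).
\]
For $s<\sqrt\beta$, monotonicity of $\delta\mapsto\delta J_n(v,\delta)$ gives $J_n(v,\alpha s)\le C/s$. That range contributes $O(\beta)$ to the integral. By dominated convergence,
\[
\E\frac{\alpha^2}{\alpha^2+x_1^2}=\pi b\,e^{-\gamma t}\varphi_n(v)+o(\eta),
\]
uniformly in $b$. Now sandwich $\psi(y)$ using \eqref{good}. For the upper bound, increase $b$ to $\beta^{1/4}$ if necessary. For the lower bound, use zero if $b<\beta^{1/4}$. We obtain
\[
\E\psi(y)=\pi|Pv_\perp|\,\eta\sqrt\beta\,\varphi_n(v)+o(\eta).
\]
We have $c\le V_n(v)_{11}\le CL$. If $|v_1|\ge\beta^{1/4}$, both this expression and the middle term of \eqref{point} are $o(\eta)$. If $|v_1|<\beta^{1/4}$, then $V_n(v)_{11}=\sigma_v^2+o(1)$. The Gaussian density is uniformly Lipschitz in its variance on $[c,\infty)$, so the two again agree up to $o(\eta)$. This proves \eqref{point} for $t\le2L/\gamma$.

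For $t>2L/\gamma$ we have $\eta\le\beta^{3/2}$. Condition on the iterate $\lfloor2L/(\gamma\beta)\rfloor$ steps before the end. The case just proved gives $\mathcal R(v,n)=\beta\tr S+o(\beta)$, which is \eqref{point}.

For \eqref{worst}, it suffices to treat sequences $(\beta,n)$ along which $\eta\to\eta_0\in[0,\infty]$.
\begin{itemize}
\item If $\eta_0=0$, maximize \eqref{point} over $v$. The middle term has maximum $\sqrt{\pi/2}\,\kappa\eta\sim\mathcal F(\kappa\eta)$.
\item If $0<\eta_0<\infty$, apply Theorem~\ref{phases}(ii) along subsequences of initial points. The supremum of the risk tends to $\sup_{a,u}\E\psi(\eta_0Pu/\chi)$. For fixed $u$, the variable $|\chi|$ is stochastically smallest at $a=0$. So the limit is $\mathcal F(\kappa\eta_0)$.
\item If $\eta_0=\infty$, take $v=e_2$. By \eqref{lin} and Lemma~\ref{mom}(ii), $x_1=O_\PP(\sqrt\beta)$ and $|\omega|=e^{-\gamma t}(1+o_\PP(1))$. By \eqref{split}, $|z(x)|\to\infty$ in probability, so the risk tends to $1$.\qedhere
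\end{itemize}
\end{proof}

\begin{proof}[Proof of Corollary \ref{step}]
In (i) we have $\eta=\sqrt{\gamma/(T\log T)}$, $\beta=o(\eta)$ and $\sigma_{e_2}^2=\lambda_1\lambda_2/(2\gamma)$. Substitute these in \eqref{point}.

For (ii), fix $\epsilon\in(0,1)$. If $\beta\ge(\frac32-\epsilon)\log T/(\gamma T)$, the first term of \eqref{worst} is at least $(\frac32-\epsilon)\tr S\cdot\log T/(\gamma T)$. Otherwise $\eta\ge cT^{\epsilon-1}/\sqrt{\log T}$, and the second term is of larger order than $\log T/T$. Letting $\epsilon\to0$ gives the lower bound. For $\beta=3\log T/(2\gamma T)$ we have $\eta=O(1/(T\sqrt{\log T}))=o(\beta)$, so \eqref{worst} gives equality.
\end{proof}

\end{document}
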